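\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tn}{\tilde n}
\newcommand{\mom}{X_{\mathrm{mom}}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Skipping the Deviation Bound: A Short Proof of No-Regret Learning\\ for Bandits with Super Heavy-Tailed Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhong, Huang, Yang and Wang (2021) reduce linear bandits with symmetric noise satisfying $\Pr(|\eta|>y)\le y^{-\alpha}$, for any $\alpha>0$, to linear bandits with sub-Gaussian noise. The reduction filters rewards through a mean of medians, and its analysis rests on a deviation bound for that estimator. We prove their regret theorem without the deviation bound and without any concentration inequality. A count of subsets shows that no median in the whole run is large, and the inequality $\cosh u\le e^{u^2/2}$ supplies the sub-Gaussian condition directly. The proof keeps the original algorithm and constants and removes one of the three requirements on the number of repeated pulls. It also avoids a step of the original argument that fails for the stated parameters.
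\end{abstract}

\section{Introduction}

Regret bounds for stochastic bandits usually assume sub-Gaussian noise \citep{abbasi2011}, or at least a finite moment of order greater than one \citep{bubeck2013}. \citet{zhong2021} allow symmetric noise that has no mean, assuming only that $\Pr(|\eta|>y)\le y^{-\alpha}$. They start from an arbitrary algorithm $\cA$ with regret $R(d,T,\delta)$ under $1$-sub-Gaussian noise. Each arm that $\cA$ requests is pulled $\tn$ times, and $\cA$ is shown the average of the medians of blocks of about $\tn^\varepsilon$ rewards. Their main theorem gives regret $\tn\,R(d,T/\tn,\delta)$ with probability at least $1-2\delta$ for
\begin{equation}\label{eq:original}
\tn=\Bigl\lceil\max\Bigl\{C,\ \bigl(16\log(2T/\delta)\bigr)^{1/\varepsilon},\ \bigl(2\cdot4^{2/\alpha}\log(4/\delta)\bigr)^{1/(1-\varepsilon)}\Bigr\}\Bigr\rceil ,
\end{equation}
where $\varepsilon\in(0,1)$ and $C$ is a large constant with $2C^{1-\varepsilon}e^{-C^\varepsilon/16}\le1$.

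Their proof has three stages: a concentration lemma for one median, a deviation theorem for the mean of medians, and a union bound meant to keep the filtered noise in $[-1,1]$ in every round. However, $\cA$ does not require bounded noise. It requires only a bound on the moment generating function. This suggests a question:
\begin{center}
\textit{Can the reduction be proved without bounding the error of the estimator?}
\end{center}
It can, and most of the analysis then disappears. Our contributions are as follows.
\begin{itemize}
\item We prove the regret theorem (Theorem~\ref{thm:regret}) from two elementary estimates (Lemma~\ref{lem:main}). These two short proofs are the entire argument.
\item The proof covers the parameters \eqref{eq:original} exactly, and it does not use $C$. For these parameters the filtered noise need not stay in $[-1,1]$ (Section~\ref{sec:compare}), so the proof also closes a gap. It further shows that $\tn=O(4^{2/\alpha}\log(2T/\delta))$ is enough (Corollary~\ref{cor:small}).
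\item Although it is no longer needed, the deviation theorem of \citet{zhong2021} follows from the same lemma with its original constants (Appendix~\ref{app:dev}).
\end{itemize}

\subsection{Related Works}

The estimator, the algorithm and the theorem are due to \citet{zhong2021}, and theirs is the only earlier proof of the theorem that we know. We also take from them the device of truncating each median at $4^{1/\alpha}$. They use the truncated medians as a step toward a tail bound. We use them as the noise of a second bandit instance, to which the guarantee of $\cA$ applies as it stands.

Later work on symmetric heavy-tailed noise analyzes particular algorithms. \citet{xue2023} feed one median of $O(\log T)$ rewards to an online Newton step, assuming a moment of order greater than one. \citet{puchkin2024} combine medians with gradient clipping in stochastic optimization, and \citet{dorn2024} and \citet{kornilov2024} carry this approach to multi-armed bandits. These last three works go through variance bounds for medians and convergence theorems for clipped methods. They do not treat an arbitrary $\cA$.

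Both of our estimates are standard. Amplifying confidence by a median goes back at least to \citet{jerrum1986}. The union bound over subsets is a folklore way to analyze it, used for example by \citet{minton2014}. The $\cosh$ bound is the textbook proof that a random sign is sub-Gaussian. What is new here is the observation that these two facts already prove the theorem.

\section{Preliminaries}

\subsection{Notation}
Logarithms are natural unless a base is shown. As usual, the median of an even number of values is the midpoint of the two central ones, so the median commutes with translation and with negation. A random variable $X$ is \emph{symmetric} if $X$ and $-X$ have the same law. It is \emph{$1$-sub-Gaussian} if $\EE e^{\lambda X}\le e^{\lambda^2/2}$ for all $\lambda\in\RR$. We use $\cosh u\le e^{u^2/2}$, which holds term by term because $(2i)!\ge2^i\,i!$.

\subsection{Linear Bandits}
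An instance consists of a set of arms $\cX$ and an unknown vector $\theta$, both in the unit ball of $\RR^d$. Pulling $x\in\cX$ returns $\theta^\top x+\eta$, where $\eta$ is drawn afresh from a law that may depend on $x$. If $x^*$ maximizes $\theta^\top x$ over $\cX$ and the arms pulled are $a_1,\dots,a_T$, then
\[
\Reg(T)=\sum_{s=1}^T\theta^\top(x^*-a_s).
\]
A possibly randomized algorithm $\cA$ \emph{has regret bound $R$} if, when run with horizon $m$ and confidence parameter $\delta$ on any instance with $1$-sub-Gaussian noise, it satisfies $\Reg(m)\le R(d,m,\delta)$ with probability at least $1-\delta$. A fractional horizon is rounded up (see Remark~\ref{rem:round}).

\subsection{Super Heavy-Tailed Noise}
\begin{definition}
Let $\alpha>0$. A noise variable $\eta$ is \emph{$\alpha$-heavy-tailed} if it is symmetric and $\Pr(|\eta|>y)\le y^{-\alpha}$ for all $y>0$.
\end{definition}
Unlike \citet{zhong2021}, we do not require $\alpha$ to be the largest such exponent. Throughout, $b=4^{1/\alpha}>1$. The regret theorem uses the tail assumption only through
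\begin{equation}\label{eq:eighth}
\Pr(\eta>b)=\Pr(\eta<-b)\le 1/8 .
\end{equation}

\section{The Estimator under Super Heavy-Tailed Noise}

\subsection{Mean of Medians}
Given a positive integer $\tn$ and $\varepsilon\in(0,1)$, put $k=\lceil\tn^\varepsilon\rceil$ and $k'=\lfloor\tn/k\rfloor$. Cut the first $kk'$ of the samples $X_1,\dots,X_{\tn}$ into $k'$ consecutive blocks of size $k$, and let $Y_j$ be the median of block $j$. The mean of medians and its truncated version are
\[
\mom=\frac1{k'}\sum_{j=1}^{k'}Y_j,
\qquad
W=\frac1{k'}\sum_{j=1}^{k'}Z_j,
\quad\text{where } Z_j=Y_j\,1_{\{|Y_j|\le b\}} .
\]
The variable $W$ appears only in the analysis.

\subsection{Theoretical Guarantees of the Estimator}

\begin{lemma}\label{lem:main}
If $X_1,\dots,X_{\tn}$ are independent and $\alpha$-heavy-tailed, then
\[
\Pr(\mom\ne W)\le 2k'\,2^{-k/2}
\qquad\text{and}\qquad
\EE e^{\lambda W}\le e^{\lambda^2b^2/(2k')}\quad\text{for all }\lambda\in\RR .
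\]
\end{lemma}

\begin{proof}
If $\mom\ne W$, then some block contains a set of at least $k/2$ samples that are all above $b$ or all below $-b$. There are at most $k'\cdot2^k\cdot2$ choices of block, set and side. By \eqref{eq:eighth}, each has probability at most $8^{-k/2}$. This gives the first bound.

Negating the samples of block $j$ negates $Z_j$. So the $Z_j$ are independent, symmetric and bounded by $b$, and
\[
\EE e^{\lambda W}=\prod_{j=1}^{k'}\EE\cosh(\lambda Z_j/k')\le\bigl(\cosh(\lambda b/k')\bigr)^{k'}\le e^{\lambda^2b^2/(2k')}. \qedhere
\]
\end{proof}

\subsection{Comparison with the Previous Analysis}\label{sec:compare}

This subsection is not used in the proofs. The table shows which steps have been removed.

\begin{center}
\begin{tabular}{lll}
\toprule
Step & \citet{zhong2021} & This paper\\
\midrule
One median is small & Hoeffding's inequality & count of subsets\\
Averaging the medians & Hoeffding's inequality & $\cosh u\le e^{u^2/2}$\\
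Deviation bound for $\mom$ & separate theorem & not needed\\
Absorbing the factor $k'$ & implicit constant $C$ & not needed\\
Bad events to exclude & large medians, large averages & large medians\\
From bounded to sub-Gaussian & Hoeffding's lemma (implicit) & not needed\\
\bottomrule
\end{tabular}
\end{center}

In effect, the earlier route turns a bound on a moment generating function into a tail bound, turns the tail bound into boundedness, and turns boundedness back into a bound on a moment generating function. Lemma~\ref{lem:main} stops at the first of these.

The round trip also loses a factor $\log T$ that \eqref{eq:original} does not provide. The earlier proof asserts that $\Pr(|\mom|>1)\le\delta/T$, and this can fail. Take symmetric noise with $\Pr(|\eta|>y)=\min\{1,y^{-\alpha}\}$, so that $|\eta|>1$ almost surely. A block has a strict majority of positive samples with probability at least $1/4$, and then its median exceeds $1$. Hence $\Pr(\mom>1)\ge4^{-k'}$. For $\varepsilon=2/3$ and fixed $\alpha,\delta,C$, the choice \eqref{eq:original} gives $k'\le\tn^{1/3}=O(\sqrt{\log T})$. Thus $\Pr(\mom>1)\ge T^{-o(1)}$ as $T\to\infty$.

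\section{The Generic Reduction for Super Heavy-Tailed Linear Bandits}

\subsection{The Bandit Algorithm}
We analyze the algorithm of \citet{zhong2021} without change.

\medskip
\noindent\textbf{Algorithm 1.} On input $(\cA,\delta,\varepsilon,\tn)$, repeat the following for rounds $t=1,2,\dots$, stopping after $T$ pulls in total.
\begin{enumerate}
\item Ask $\cA$ for an arm $x_t$, and pull it $\tn$ times.
\item Give $\cA$ the mean of medians of the $\tn$ rewards as its reward for round $t$.
\end{enumerate}
Since medians commute with translation, $\cA$ receives $\theta^\top x_t+\mom^{(t)}$, where $\mom^{(t)}$ is the mean of medians of the noise samples of round $t$. We write $W^{(t)}$ for its truncated version.

\subsection{Theoretical Guarantees}

\begin{theorem}[Regret Minimization]\label{thm:regret}
Consider a linear bandit in which every arm has $\alpha$-heavy-tailed noise, and let $\cA$ have regret bound $R$. Let $\varepsilon,\delta\in(0,1)$, and let $\tn$ be any integer with
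\[
\tn\ge\max\Bigl\{\bigl(16\log(2T/\delta)\bigr)^{1/\varepsilon},\ \bigl(2\cdot4^{2/\alpha}\log(4/\delta)\bigr)^{1/(1-\varepsilon)}\Bigr\},
\]
for example the one in \eqref{eq:original}. Then, with probability at least $1-2\delta$, Algorithm~1 satisfies
\[
\Reg(T)\le\tn\cdot R(d,T/\tn,\delta).
\]
\end{theorem}

\begin{proof}
We may assume $\delta<1/2$. Then $k\ge16\log(2T/\delta)$ and $\tn/k\ge\tn^{1-\varepsilon}/2\ge b^2\log8\ge b^2+1$, so
\begin{equation}\label{eq:need}
2T\,2^{-k/2}\le\delta\qquad\text{and}\qquad k'\ge b^2 .
\end{equation}

There are $m=\lceil T/\tn\rceil$ rounds. Consider a \emph{shadow run} in which $\cA$ receives $\theta^\top x_t+W^{(t)}$ in place of $\theta^\top x_t+\mom^{(t)}$. By Lemma~\ref{lem:main} and $k'\ge b^2$, this is a run of $\cA$ on $(\cX,\theta)$ with $1$-sub-Gaussian noise. So, with probability at least $1-\delta$, its arms satisfy
\[
\sum_{t=1}^m\theta^\top(x^*-x_t)\le R(d,m,\delta).
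\]

Give the real run the same internal randomness as the shadow run, and the same noise samples for as long as their arms agree. The two runs choose the same $m$ arms unless $\mom^{(t)}\ne W^{(t)}$ in some round $t<m$ of the shadow run. By Lemma~\ref{lem:main}, applied to each round given its past and its arm, this has probability at most $(m-1)\,2k'2^{-k/2}\le2T\,2^{-k/2}\le\delta$. Each round has at most $\tn$ pulls, so $\Reg(T)\le\tn R(d,m,\delta)$ outside the two failure events.
\end{proof}

\begin{remark}[The last round]\label{rem:round}
Rounding matters only when $\tn$ does not divide $T$. The original proof counts only the $\lfloor T/\tn\rfloor$ complete rounds. Our argument with $m=\lfloor T/\tn\rfloor$ bounds their regret by $\tn R(d,\lfloor T/\tn\rfloor,\delta)$, and rounding up accounts for the remaining pulls as well. If the guarantee of $\cA$ holds for all horizons simultaneously and $R$ is concave in a real horizon, no rounding is needed, because regret grows linearly within a round.
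\end{remark}

\begin{remark}[Assumptions on $\cA$]
The shadow noise is symmetric, bounded and drawn afresh in each round. It is i.i.d.\ if the original noise is. The guarantee of $\cA$ is needed only for noise of this kind.
\end{remark}

The proof used the parameters only through \eqref{eq:need}, which allows fewer repetitions.

\begin{corollary}\label{cor:small}
The conclusion of Theorem~\ref{thm:regret} also holds for $\tn=kk'$ and $\varepsilon=\log k/\log\tn$, where $k=\lceil2\log_2(2T/\delta)\rceil$ and $k'=\lceil4^{2/\alpha}\rceil$.
\end{corollary}

\begin{proof}
Since $k,k'\ge2$, we have $\varepsilon\in(0,1)$. The estimator then uses exactly $k'$ blocks of size $k$, and \eqref{eq:need} holds.
\end{proof}

For $\alpha=1$, $T=10^4$ and $\delta=0.01$, this gives $\tn=672$, whereas \eqref{eq:original} exceeds $44{,}000$ for every $\varepsilon$. As an example of $\cA$, the OFUL algorithm has $R(d,m,\delta)=O(d\sqrt m\log(2m/\delta))$ \citep{abbasi2011}. With either choice of $\tn$ it yields regret $O(d\sqrt{\tn T}\log(2T/\delta))$.

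\section{Conclusion}
The reduction of \citet{zhong2021} needs blocks long enough that no median in the run exceeds $4^{1/\alpha}$ in absolute value, and enough blocks that the average of the truncated medians is $1$-sub-Gaussian. The first requirement is checked by counting and the second by symmetry. A bound on the error of the estimator is never needed.

\appendix
\section{The Deviation Theorem}\label{app:dev}

For completeness, we derive the deviation theorem of \citet[Section~3.2]{zhong2021} from Lemma~\ref{lem:main}. Their proof treats $k'$ as equal to $\tn^{1-\varepsilon}$, although it can be smaller. The arithmetic below shows that their constants survive the rounding.

\begin{theorem}
Let $\varepsilon,\delta\in(0,1)$, let $C\ge1$ satisfy $2C^{1-\varepsilon}e^{-C^\varepsilon/16}\le1$, and let $\tn\ge\max\{C,(16\log(2/\delta))^{1/\varepsilon}\}$. If $X_1,\dots,X_{\tn}$ are independent and $\alpha$-heavy-tailed, then $\mom$ is symmetric, and with probability at least $1-\delta$,
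\[
|\mom|\le\sqrt{\frac{2\cdot4^{2/\alpha}\log(4/\delta)}{\tn^{1-\varepsilon}}}.
\]
\end{theorem}

\begin{proof}
Negating all samples negates $\mom$, which gives symmetry. Put $N=\tn^{1-\varepsilon}$, $L=\log(4/\delta)$ and $u=b\sqrt{2L/N}$, and note that $k\ge16\log(2/\delta)\ge8L$.

The function $x\mapsto2x^{1-\varepsilon}e^{-x^\varepsilon/16}$ first increases and then decreases on $(0,\infty)$. It exceeds $1$ at $x=1$ and is at most $1$ at $x=C$, so it is at most $1$ at $x=\tn$. Hence $2k'\le2N\le e^{k/16}$, and Lemma~\ref{lem:main} gives
\[
\Pr(\mom\ne W)\le e^{k/16}2^{-k/2}\le e^{-k/4}\le(\delta/2)^4\le\delta/16 .
\]
If $N\le2L$, then $|W|\le b\le u$ and we are done. Otherwise, $\tn^\varepsilon\ge k-1$ gives $k'\ge N-N/k-1$, so $Lk'/N\ge L-1/8-1/2$. Lemma~\ref{lem:main} and Markov's inequality with $\lambda=\pm k'u/b^2$ now give
\[
\Pr(|W|>u)\le2e^{-Lk'/N}\le\tfrac12e^{5/8}\delta\le15\delta/16 . \qedhere
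\]
\end{proof}

\begin{remark}
The original statement also asserts $\EE\mom=0$. This follows from symmetry whenever the mean exists. It exists if $\alpha k>2$, since the count in Lemma~\ref{lem:main} at a level $y\ge1$ gives $\Pr(|Y_j|>y)\le2(2y^{-\alpha})^{k/2}$. Some such condition is necessary. For the noise of Section~\ref{sec:compare}, $\Pr(Y_j>y)\ge(y^{-\alpha}/2)^k$ for $y\ge1$. So when $\alpha k\le1$, the independent variables $Y_j$ are not integrable, and neither is their average.
\end{remark}

\end{document}
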